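# The worst-case number of actuators stabilizing the linearized 3D Navier–Stokes equations is exponential in the Reynolds number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Navier–Stokes system with unit viscosity in a smooth bounded three-dimensional domain, linearized around a nonstationary trajectory. We ask how many actuators, fixed in advance, are needed to stabilize it for every trajectory whose velocity and time derivative are bounded by $R$. No bound is imposed on the spatial gradient of the trajectory or on the external force. We prove that, for large $R$, this number lies between $e^{cR}$ and $e^{CR}$. This holds for actuators in any open part of the boundary, including the whole boundary, and for internal actuators in any open set that is not dense in the domain. By contrast, $CR^3$ internal actuators with unrestricted support suffice.

For the lower bound we construct a smooth flow with an exponentially growing component on which the given actuators have no effect. For the upper bound we show that adjoint solutions which a fine mesh of actuators does not observe are very small.

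## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded connected domain with smooth boundary $\Gamma$. We consider the controlled Navier–Stokes system
$$
\partial_tu+\langle u\cdot\nabla\rangle u-\nu\Delta u+\nabla p_u+h=\eta,\qquad \operatorname{div}u=0,\qquad u|_\Gamma=\gamma+\zeta, \tag{1.1}
$$
where $h$ and $\gamma$ are given, and the controls
$$
\eta=\sum_{i=1}^M\kappa_i(t)\Phi_i,\qquad \zeta=\sum_{i=1}^M\kappa_i(t)\Psi_i \tag{1.2}
$$
are generated by $M$ time-independent actuators $(\Phi_i,\Psi_i)$. Let $\hat u$ be a targeted solution of the uncontrolled system. Linearization around $\hat u$ gives the Oseen–Stokes system
$$
\partial_tv+\langle\hat u\cdot\nabla\rangle v+\langle v\cdot\nabla\rangle\hat u-\nu\Delta v+\nabla p_v=\eta,\qquad \operatorname{div}v=0,\qquad v|_\Gamma=\zeta,\qquad v(0)=v_0. \tag{1.3}
$$

Finitely many actuators in a small region stabilize (1.3) at any rate $\lambda$, and stabilize (1.1) locally to $\hat u$. This was proved by Barbu, Rodrigues, and Shirikyan [BRS] for internal actuators and by Rodrigues [Rod] for boundary actuators. In both works the actuators depend on $\hat u$ only through a bound on its norm, and their number is not estimated.

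For the 1D Burgers equation, Kröner and Rodrigues [KR] bound this number in terms of $M_{\rm ref}=(\nu^{-2}|\hat u|_{L^\infty}^2+\nu^{-1}\lambda)^{1/2}$. Their bound is linear in $M_{\rm ref}$ for unrestricted supports and exponential for small supports. Their simulations suggest that the exponential is unnecessary. See [PR] for other parabolic equations. This led to two questions in [Rod, Section 4.4.1]:

- Is a number of localized internal actuators proportional to $(\nu^{-2}|\hat u|^2+\nu^{-1}\lambda)^{3/2}$ enough for the 3D Navier–Stokes system?
- Is there a similar estimate for boundary actuators?

Sharp counts are known when $\hat u$ is stationary and the actuators are adapted to it [BT, RT]. Minimal numbers for a semiglobal problem are obtained in [X1]. Explicit feedbacks are available for actuators spread over the domain [PrR]. Recent controllability results such as [X2] restrict the direction of the boundary control, but not its dimension. We know of no earlier lower bound that exceeds every power of the Reynolds number.

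We answer both questions in the negative when $|\hat u|$ is the amplitude, as in [KR], or the norm $\mathcal W^{\rm wk}$ of [Rod], and we find the true order of growth. Dividing velocities by $\nu$ and multiplying time by $\nu$, we assume from now on that $\nu=1$. A bound $R$ on the velocity is then a Reynolds number.

Fix $\sigma>\frac65$. Let $\mathcal U_R$ be the set of divergence free fields on $(0,\infty)\times\Omega$ with
$$
|\hat u|_{L^\infty}\le R,\qquad \sup_{\tau\ge0}|\partial_t\hat u|_{L^2((\tau,\tau+1),L^\sigma(\Omega))}\le R. \tag{1.4}
$$
A *control region* is either a nonempty open set $\Gamma_{\rm c}\subseteq\Gamma$, or a nonempty open set $\omega\subset\Omega$ which is not dense in $\Omega$. Let $\mathfrak M(R,\lambda)$ be the smallest size of one family of actuators, supported in the control region, that stabilizes (1.3) at rate $\lambda$ for all $\hat u\in\mathcal U_R$ (Definition 2.1).

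**Main Theorem.** *For every control region and every $\lambda>0$ there are $c,C,R_0>0$ such that*
$$
e^{cR}\le\mathfrak M(R,\lambda)\le e^{CR}\qquad\text{for all }R\ge R_0 .
$$
*Moreover, for every open ball $\mathbb B\Subset\Omega$ and every $\mu>0$ there are $c,R_0>0$ with the following property. Let $R\ge R_0$, and take any $M\le e^{cR}$ actuators with $\Phi_i=0$ in $\mathbb B$. Then there is a smooth flow $\hat u\in\mathcal U_R$, supported in $\mathbb B$, for which the following assertions hold.*

(a) *For some smooth $v_0$ and some $c'>0$, the solution of (1.3) satisfies $|v(t)|_{L^2}\ge c'e^{\mu t}$ for every control (1.2).*

(b) *Let $h$ be a force for which $\hat u$ solves the uncontrolled system (1.1) with $\gamma=0$. Then every weak solution of (1.1)–(1.2) starting at $\hat u(0)+\epsilon v_0$, $\epsilon>0$, satisfies $\sup_t|u(t)-\hat u(t)|_{L^2}\ge c'\sqrt\epsilon$.*

By (b), no controller using these actuators, linear or not, achieves the estimate $|u(t)-\hat u(t)|^2_{H^1}\le Ce^{-\lambda t}|u(0)-\hat u(0)|^2_{H^1}$ of [BRS, Rod].

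Two restrictions should be kept in mind. First, this is a worst-case statement: the flow is chosen after the actuators. Second, our flows oscillate on exponentially small scales. The conjecture in [Rod] is written with the stronger norm $\mathcal W^{\rm st}$, which also controls $\nabla\hat u$, and we do not decide that version. Our result shows that any proof of it must use the gradient bound, which is not needed for unrestricted supports (Section 6.2).

The lower bound rests on a gluing of decaying harmonic modes of increasing frequency. This idea goes back to Pliś [Pl] and Meshkov [Mes]; see [Dav] for first order perturbations and [DZZ] for observability constants. For the Laplacian with a drift of size $R$, such constructions reach frequencies of order $R^2$. Here, eliminating the pressure leaves a bi-Laplacian, whose complex characteristics are double. As a result, a drift of size only $\delta^2/m$ raises the frequency from $m$ to $m+\delta$ within a distance $1/\delta$. The frequency therefore obeys $dm/ds\sim Rm$, and grows exponentially.

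To obtain exact solutions with a real, divergence free drift, we use an iteration in the manner of Nash [Na1, Na2] and Källén [Kä]. Its basic step is the mean force generated by small travelling waves, that is, the anisotropic kinetic alpha effect of Frisch, She, and Sulem [FSS].

The upper bound starts from the Carleman estimate of [FGIP], which gives an observability constant doubly exponential in $R$. The usual truncation argument yields a number of actuators that is a power of this constant. We remove one exponential.

Section 2 fixes the setting. Section 3 turns approximate solutions of the adjoint system into exact ones. The lower and upper bounds are proved in Sections 4 and 5. Section 6 treats the nonlinear system.

**Notation.** We write $Dq:=\nabla q+(\nabla q)^\top$, $\mathbf n$ for the outward normal, and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega,\mathbb R^3)$. The closed $r$-neighborhood of a set $\mathcal K\subset\mathbb R^3$ is $\mathcal K_r$. For a space-time multi-index $\alpha$, $\langle\alpha\rangle$ is its order with time derivatives counted twice. The letters $c,C$ denote positive constants that may change from line to line.

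## 2. Preliminaries

### 2.1. Functional spaces and the control space

As usual,
$$
H:=\{v\in L^2(\Omega,\mathbb R^3)\mid \operatorname{div}v=0,\ v\cdot\mathbf n=0\},\qquad V:=H\cap H^1_0(\Omega,\mathbb R^3).
$$
An *actuator* is a pair $(\Phi,\Psi)\in L^2(\Omega,\mathbb R^3)\times H^{3/2}(\Gamma,\mathbb R^3)$ with $\int_\Gamma\Psi\cdot\mathbf n=0$. It is supported in $\Gamma_{\rm c}$ if $\Phi=0$ and $\Psi$ vanishes outside $\Gamma_{\rm c}$. It is supported in $\omega$ if $\Psi=0$ and $\Phi$ vanishes outside $\omega$.

Controls $\kappa$ belong to $H^1_{\rm loc}([0,\infty),\mathbb R^M)$ and vanish at $t=0$. For bounded $\hat u$ and $v_0\in H$, system (1.3) then has a unique weak solution, which depends continuously on $(v_0,\kappa)$; see [Rod, Section 2.3].

**Definition 2.1.** A family of actuators *stabilizes (1.3) at rate $\lambda$* if there is $C>0$ such that, for each $v_0\in H$, some control gives $|v(t)|^2_{L^2}\le Ce^{-\lambda t}|v_0|^2_{L^2}$ for all $t\ge0$.

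### 2.2. The adjoint system

A *triple* $(q,u,p)$ on $\mathbb R\times O$ consists of two real divergence free fields $q,u$ and a real function $p$. All three are smooth and bounded together with each derivative. For a fixed $\mu\ge0$, its *residual* is
$$
\mathcal R(q,u,p):=\mu q-\partial_tq-\Delta q-(Dq)u+\nabla p .
$$
The triple is *exact* if $\mathcal R=0$. Multiplying $(q,p)$ by a constant preserves exactness, and we call the result a multiple of the triple. The *observation* $\mathcal O(q,p)\in\mathbb R^M$ has components
$$
\mathcal O_i(q,p):=(\Phi_i,q)+\int_\Gamma\Psi_i\cdot(p\,\mathbf n-\partial_{\mathbf n}q)\,d\Gamma .
$$
If $\mathcal R(q,\hat u,p)=0$ in $\Omega$ and $q|_\Gamma=0$, testing (1.3) with $q$ gives
$$
\tfrac{d}{dt}(v,q)=\mu(v,q)+\kappa\cdot\mathcal O(q,p). \tag{2.1}
$$

## 3. The adjoint system: from approximate to exact solutions

In this section we show that a small residual can be removed locally, wherever the strain $Dq$ does not vanish.

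**Theorem 3.1.** *Given $\mu\ge0$ and positive constants $(B_\alpha)$, there is $k_0$ with the following property. Let $k\ge k_0$ and let $\mathcal K$ be compact. Let $(q,u,p)$ be a triple on $\mathbb R\times\mathcal K_{1/k}$ whose residual is supported in $\mathbb R\times\mathcal K$. Suppose that $Dq$ vanishes nowhere and that, pointwise and for all $\alpha$,*
$$
|\partial^\alpha Dq|+k^{12}|\partial^\alpha\mathcal R|\le B_\alpha k^{\langle\alpha\rangle}|Dq|,\qquad |\partial^\alpha u|\le B_\alpha k^{1+\langle\alpha\rangle}. \tag{3.1}
$$
*Then there is an exact triple $(\tilde q,\tilde u,\tilde p)$, equal to $(q,u,p)$ outside $\mathbb R\times\mathcal K_{1/(2k)}$, with $|\tilde u-u|+|\partial_t(\tilde u-u)|\le1$.*

### 3.1. An auxiliary result

**Lemma 3.2.** *Let $\varkappa,N$ be nonnegative integers and $0\le\mu\le B_0$. On $\mathbb R\times\mathcal K_1$, let $S$ be a smooth, nowhere vanishing field of symmetric traceless matrices. Let $u,F$ be smooth vector fields, with $F$ supported in $\mathbb R\times\mathcal K$. Suppose that*
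$$
|\partial^\alpha S|+|\partial^\alpha F|\le B_\alpha|S|,\qquad|\partial^\alpha u|\le B_\alpha\qquad\text{for all }\alpha .
$$
*Then for each $\Lambda\ge1$ there are divergence free fields $w,u'$ and a function $\pi$, supported in $\mathbb R\times\mathcal K_{1/2}$, such that*
$$
G:=\Lambda^{-\varkappa}F+(\mu-\partial_t-\Delta)w-(Dw)(u+u')-Su'+\nabla\pi
$$
*satisfies $|\partial^\alpha G|\le C_\alpha\Lambda^{-N+\langle\alpha\rangle}|S|$, and*
$$
|S|\,|\partial^\alpha u'|+\Lambda^2|\partial^\alpha w|+\Lambda|\partial^\alpha\pi|\le C_\alpha\Lambda^{\frac{1-\varkappa}2+\langle\alpha\rangle}|S|. \tag{3.2}
$$
*The constants $C_\alpha$ depend only on $\alpha,\varkappa,N$, and the family $(B_\alpha)$.*

*Proof.* We use finitely many waves $e_j=\exp(i\Lambda\xi_j\cdot x+i\Lambda^2\varsigma_jt)$. Here $\varsigma_j=\pm1$, and the vectors $\xi_j$ are linearly independent over $\mathbb Q$. For an integer vector $n$ put $e^n=\prod e_j^{n_j}$ and $(\xi^n,\varsigma^n)=\sum n_j(\xi_j,\varsigma_j)$. Thus $\xi^n\ne0$ for $n\neq0$.

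A finite sum $f=\sum f_ne^n$ has *order $r$* if $|\partial^\alpha f_n|\le C_\alpha\Lambda^r|S|$ for all $\alpha$. For drifts we use the same word with the factor $|S|$ omitted. We write $[f]:=f_0$ and $\Pi f:=f-f_0$.

*Step 1: the oscillating terms.* Let $u'$ be a real divergence free drift of order $\frac12$ with $[u']=0$. For $[f]=0$ define
$$
\mathcal Gf:=\operatorname{curl}\sum_n\frac{i\xi^n\times f_n}{\Lambda^3|\xi^n|^2(|\xi^n|^2-i\varsigma^n)}\,e^n,\qquad
\mathcal G'f:=\sum_n\frac{\xi^n\cdot f_n}{i\Lambda|\xi^n|^2}\,e^n .
$$
The leading coefficient of $\mathcal Gf$ is $\Lambda^{-2}(|\xi^n|^2-i\varsigma^n)^{-1}$ times the projection of $f_n$ onto $(\xi^n)^\perp$. Hence
$$
(\mu-\partial_t-\Delta)\mathcal Gf-(D\mathcal Gf)(u+u')+\nabla\mathcal G'f=f-\mathcal Ef,\qquad \mathcal Ef=\mathcal E_0f+(D\mathcal Gf)u' .
$$
The operator $\mathcal E_0$ is independent of $u'$, preserves each frequency, and lowers the order by $1$. So $\mathcal E$ lowers the order by $\frac12$. Take
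$$
f=\sum_{l=0}^{2N}(\Pi\mathcal E)^lSu',\qquad w=\mathcal Gf,\qquad \pi=\mathcal G'f .
$$
Then, up to a term of order $-N$,
$$
G=\Lambda^{-\varkappa}F-\mathcal M(u'),\qquad\text{where }\ \mathcal M(u'):=[(D\mathcal Gf)u'] .
$$

*Step 2: the mean force of new waves.* Add to $u'$ a drift of order $b\le\frac12$ made of waves not used before:
$$
u''=2\operatorname{Re}\operatorname{curl}\sum_j\beta_j\frac{i\xi_j\times a_j}{\Lambda|\xi_j|^2}e_j=\sum_j\beta_ja_j(e_j+\bar e_j)+(\text{order }b-1).
$$
Here $a_j\perp\xi_j$ are constant unit vectors and the $\beta_j$ are real functions.

By rational independence, each term of $\mathcal M(u'+u'')-\mathcal M(u')$ contains $u''$ at least twice. All terms except $[(D\mathcal GSu'')u'']$ contain a further factor $\mathcal E$, and so have order $2b-\frac32$. Using $a_j\cdot\xi_j=0$ in the remaining term, we obtain
$$
\mathcal M(u'+u'')-\mathcal M(u')=-\frac1\Lambda\sum_j\frac{2\varsigma_j\beta_j^2}{|\xi_j|^4+1}(a_j\cdot Sa_j)\,\xi_j+(\text{order }2b-\tfrac32). \tag{3.3}
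$$

*Step 3: cancelling the mean.* Let $S\ne0$ be symmetric. The vectors $(a\cdot Sa)d$, with $a,d$ orthonormal, span $\mathbb R^3$, because $a\cdot Sa\ne0$ for an open set of $a$. By compactness, there are finitely many orthonormal pairs $(a_l,d_l)$ such that
$$
\mathcal A(S):=\sum_l(a_l\cdot Sa_l)^2\,d_l\otimes d_l\ge c|S|^2\qquad\text{for all symmetric }S .
$$
Suppose that $F':=\Lambda^{-\varkappa}F-\mathcal M(u')$ has order $2b-1$. Then
$$
F'=\Lambda^{2b-1}\sum_lc_l(a_l\cdot Sa_l)d_l,\qquad c_l:=\Lambda^{1-2b}(a_l\cdot Sa_l)\,d_l\cdot\mathcal A(S)^{-1}F',
$$
and each derivative of $c_l$ is bounded.

Let $\chi(x)$ be a cutoff equal to $1$ on the support of $F'$. For each $l$ and each $\varsigma=\pm1$, introduce a new wave with
$$
a=a_l,\qquad\xi=\varrho\, d_l,\qquad\beta=\Lambda^b\Bigl(\frac{\varrho^4+1}{8\varrho}\Bigr)^{1/2}(\chi-\varsigma c_l).
$$
The number $\varrho\in[1,2]$ is chosen, for each wave, to keep rational independence. Since $(\chi+c_l)^2-(\chi-c_l)^2=4c_l$, the leading term of (3.3) equals $F'$. Thus the order of $F'$ drops by $\frac12$.

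We start with $u'=0$ and $b=\frac{1-\varkappa}2$, and repeat this $2N$ times, with nested cutoffs supported in $\mathcal K_{1/2}$. The wave vectors can be fixed independently of the data. The final $u'$ and $f$ have order $\frac{1-\varkappa}2$, which gives (3.2). ∎

### 3.2. Proof of Theorem 3.1

The scaling $(t,x,q,u,p,\mu)\mapsto(k^2t,kx,kq,u/k,p,\mu/k^2)$ preserves $Dq$ and divides $\mathcal R$ by $k$. We work in the scaled variables.

Put $\varpi:=|Dq|$. By (3.1), the values of $\varpi$ on any ball of radius $\frac12$ in its domain are comparable. Let $\|f\|_j:=\max_{|\alpha|\le j}\sup|\partial^\alpha f|/\varpi$, with the weight omitted for drifts. Define
$$
\tau_0^{-40}=B_0k^{-13},\qquad \tau_{n+1}=\tau_n^{10}.
$$
We construct triples $(q_n,u_n,p_n)$, starting from the given one. Write $S_n=Dq_n$ and let $F_n$ be the residual.

*Step 1: one iteration.* Let $\tau=\tau_n$, let $\varkappa\ge40$, and let $L\geq2$ be an integer. Assume that $\|S_n-S_0\|_0+\|u_n-u_0\|_0\le\frac14$, that $F_n$ is supported in $\mathcal K_{1/4}$, and that
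$$
\text{(i)}\ \ \|F_n\|_0\le\tau^{-\varkappa},\qquad\text{(ii)}\ \ \|S_n\|_L+\|u_n\|_L+\|F_n\|_L\le\tau^{L/2}.
$$
Mollify $S_n,u_n,F_n$ in $(t,x)$ at scale $1/\tau$, with a compactly supported kernel whose moments of orders $1,\dots,L-1$ vanish. On $\mathcal K_{1/2}$ the results $\tilde S,\tilde u,\tilde F$ differ from the originals by at most $C\tau^{-L/2}$ in $\|\cdot\|_0$. They also satisfy
$$
|\tilde S|\ge\tfrac12\varpi,\qquad\|\tilde S\|_j+\|\tilde u\|_j+\tau^\varkappa\|\tilde F\|_j\le C_j\tau^j\quad\text{for all }j.
$$

Rescale by $\tau$, apply Lemma 3.2 with $(\Lambda,\varkappa,N)$ replaced by $(\tau,\varkappa+1,L)$, and scale back. We obtain increments with
$$
\|w\|_j+\|u'\|_j+\|\pi\|_j\le C_j\tau^{1-\varkappa/2+4j}\qquad\text{for all }j, \tag{3.4}
$$
and with $\|G\|_0\le C\tau^{1-L}$. They are supported within $2/\tau$ of the support of $F_n$. After adding them, the residual is
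$$
F_{n+1}=G+(F_n-\tilde F)-(S_n-\tilde S)u'-(Dw)(u_n-\tilde u).
$$
Therefore
$$
\|F_{n+1}\|_0\le C\tau^{-L/2}. \tag{3.5}
$$
The constants depend on $\varkappa$ and $L$, but not on $n$.

*Step 2: convergence.* For $\ell\ge2$ put $\varkappa_\ell=16\ell+8$ and $L_\ell=20\varkappa_\ell+2$. We first iterate with $(\varkappa,L)=(\varkappa_2,L_2)$. For large $k$, the assumptions of Step 1 hold at $n=0$. Estimate (3.5) gives (i) at the next index.

The differences $S_{n+1}-S_0$, $u_{n+1}-u_0$, and $F_{n+1}-F_0$ are differential expressions, of order and degree at most two, in the accumulated increments. By (3.4), their norms $\|\cdot\|_j$ are at most $C_j\tau_n^{4j+8}$. For $j\ge9$ and large $\tau_n$ this is much smaller than $\tau_{n+1}^{j/2}$. This gives (ii).

By (3.4), the norms $\|\cdot\|_2$ of all increments add up to at most $\tau_0^{-10}\le\frac12k^{-3}$. Also $\sum2/\tau_n\le\frac14$. So the iteration continues indefinitely and converges in $C^2$ to a solution of $\mathcal R=0$. In the original variables, $|\tilde u-u|+|\partial_t(\tilde u-u)|\le1$.

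*Step 3: smoothness.* Suppose that we are iterating with $(\varkappa_\ell,L_\ell)$. By the bound in Step 2, condition (ii) holds with $L_{\ell+1}$ for all large $n$. For such an $n$, perform one iteration with $(\varkappa_\ell,L_{\ell+1})$. By (3.5), condition (i) then holds with $\varkappa_{\ell+1}$, and we continue with $(\varkappa_{\ell+1},L_{\ell+1})$.

We make each switch so late that, by (3.4), the increments at level $\ell$ have $\|\cdot\|_\ell\le\frac12\tau_n^{-10}$. The bounds of Step 2 are preserved, and the increments are summable in every norm $\|\cdot\|_j$. ∎

## 4. The Oseen–Stokes system: exponentially many actuators are necessary

In this section we prove the following.

**Theorem 4.1.** *Given an open ball $\mathbb B\Subset\Omega$ and $\mu>0$, there are $c,R_0>0$ with the following property. For $R\ge R_0$ and any $M\le e^{cR}$ actuators with $\Phi_i=0$ in $\mathbb B$, there is an exact triple $(q,\hat u,p)$ on $\mathbb R\times\overline\Omega$ such that*
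$$
\operatorname{supp}\hat u(t)\subset\mathbb B,\qquad|\hat u|+|\partial_t\hat u|\le R,\qquad q|_\Gamma=0,\qquad q(0)\not\equiv0,\qquad\mathcal O(q,p)\equiv0 .
$$

### 4.1. Toroidal modes

Take cylindrical coordinates $(\rho,\varphi,z)$ with origin at the center of $\mathbb B$, and let $3a$ be the radius of $\mathbb B$. Define toroidal coordinates $s<0$, $\theta\in\mathbb R/2\pi\mathbb Z$ by
$$
\rho+iz=a\,\frac{1+e^{s+i\theta}}{1-e^{s+i\theta}} .
$$
This map is conformal with factor $J=a/(\cosh s-\cos\theta)$, and $\rho=J|\sinh s|$. The sets $\{s\le s_0\}$, including the circle $s=-\infty$, are solid tori. They lie in $\mathbb B$ for $s_0\le-1$.

For a function $\psi(\rho,z)$ put $\mathbf Q[\psi]:=\operatorname{curl}(\psi\nabla\varphi)$. Write $E:=\partial_\rho^2-\rho^{-1}\partial_\rho+\partial_z^2$ and $\Delta_0:=\partial_s^2+\partial_\theta^2$. Then
$$
\operatorname{curl}\mathbf Q[\psi]=-(E\psi)\nabla\varphi,\qquad E(\rho^{1/2}f)=\rho^{1/2}J^{-2}\Bigl(\Delta_0-\frac3{4\sinh^2s}\Bigr)f .
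$$

Let $W\in C_c^\infty(\mathbb R)$ equal $3/(4\sinh^2s)$ on $[-7,-1]$. For large $m$, the equation
$$
a_m(s)=1+\int_0^\infty\frac{1-e^{-2mr}}{2m}(Wa_m)(s+r)\,dr
$$
has a solution with $a_m=1+O(1/m)$ in every $C^j$. It satisfies $a_m''-2ma_m'=Wa_m$. For $-7\le s\le-1$ and large integers $m$, define
$$
\psi_m:=\rho^{1/2}a_m(s)e^{-ms}\sin m\theta,\qquad Q_m:=\mathbf Q[\psi_m].
$$
Then $E\psi_m=0$, so $Q_m$ is curl free and harmonic.

The circulation of $Q_m$ along the $\theta$-circles vanishes, because $\rho^{-1}\partial_s\psi_m$ is odd in $\theta$. Hence $\mu Q_m=-\nabla p_m$ for an axisymmetric function $p_m$, which we normalize to have zero $\theta$-mean at $s=-1$. Thus
$$
\mathbf T_m:=(Q_m,0,p_m)
$$
is an exact triple. We integrate by parts in $\theta$ and then integrate in $s$ from $-1$. This shows that the $\theta$-mean of $p_m$, with each derivative, is $O(m^{-N}e^{-ms})$ for every $N$. Moreover $|\partial^\alpha p_m|\le C_\alpha m^{1+|\alpha|}e^{-ms}$.

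For the null vector $\xi=(1,i)$ and $A\in\mathbb C$ we have $|\operatorname{Re}(A\,\xi\otimes\xi)|=\sqrt2|A|$. The leading term of $DQ_m$ has this form. So, for large $m$,
$$
|DQ_m|\ge c\,m^2e^{-ms},\qquad|\partial^\alpha DQ_m|\le C_\alpha m^{2+|\alpha|}e^{-ms}. \tag{4.1}
$$

### 4.2. Filling the core

**Lemma 4.2.** *For every sufficiently large $m_0$ there is an exact triple on $\mathbb R\times\{s\le-1\}$ which equals $\mathbf T_{m_0}$ for $s\ge-6$.*

*Proof.* Take a cutoff $\chi(s)$ which vanishes for $s\le-6.9$ and equals $1$ for $s\ge-6.8$. Put $q^0=\mathbf Q[\chi\psi_{m_0}]$ and $p=\chi p_{m_0}$.

The values of $Dq^0$ form a null set in the five-dimensional space of symmetric traceless matrices. Choose a small matrix $\Sigma$ in that space such that $-2\Sigma$ is not a value. Let $A_\Sigma=\frac13(\Sigma x)\times x$, so that $\operatorname{curl}A_\Sigma=\Sigma x$. Put $q=q^0+\operatorname{curl}(\chi_1A_\Sigma)$, where $\chi_1=1$ for $s\le-6.7$ and $\chi_1=0$ for $s\ge-6.6$. By (4.1), $Dq$ vanishes nowhere if $\Sigma$ is small.

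The residual of $(q,0,p)$ is supported in $\{s\le-6.6\}$. After a fixed dilation, apply Lemma 3.2 to it with $\varkappa=0$ and $N=12$. By (3.2), $|Dw|\le C\Lambda^{-1/2}|Dq|$. So for large $\Lambda$ the new triple satisfies (3.1) with $k=\Lambda$ and constants independent of $\Lambda$. Theorem 3.1 completes the proof. ∎

### 4.3. Raising the frequency

The next lemma is the source of the exponential.

**Lemma 4.3.** *There are $C_1$ and $m_*$ with the following property. Let $m\ge m_*$ and $\delta$ be integers with $m^{1/2}\le\delta\le m^{3/4}$. Let $s_0\in[-6,-5]$ and $X:=\delta(s-s_0)$. Then there is an exact triple on $\mathbb R\times\{|X|\le2\}$ which is a nonzero multiple of $\mathbf T_m$ for $X\le-\frac32$, is a nonzero multiple of $\mathbf T_{m+\delta}$ for $X\ge\frac32$, and satisfies*
$$
|u|\le C_1\delta^2/m,\qquad|\partial_tu|\le1 .
$$

*Proof.* Put $\hbar:=\delta/m$ and $\varepsilon:=m^{-1/4}$, so that $\hbar\le\varepsilon$ and $1/\delta\le\varepsilon$. Put $Z:=X+i\delta\theta$. We write $A\in\mathcal S(\beta)$ if $A$ is a function of $(s,\theta)$ on $\{|X|\le2\}$ with $|\partial^\alpha A|\le C_\alpha\beta\delta^{|\alpha|}$. All constants are independent of $m,\delta,s_0$. The proof has five steps.

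*Step 1: a scalar equation.* For stationary fields $q=\mathbf Q[\psi]$ and $u=\mathbf Q[\phi]$,
$$
J^4\operatorname{curl}\bigl(\mu q-\Delta q-(Dq)u\bigr)=\bigl(\mathcal P\psi-\mathcal H(\psi,\phi)\bigr)\nabla\varphi .
$$
Here
$$
\mathcal P=J^4(E^2-\mu E)=\Delta_0^2+P_1\Delta_0+P_2,
$$
where $P_j$ is a differential operator of order $j$ with smooth coefficients. The bilinear operator $\mathcal H$ has total order four. On exponentials $e^{\xi\cdot(s,\theta)}$ and $e^{\xi'\cdot(s,\theta)}$, its principal part is multiplication by
$$
\pm\rho^{-1}(\xi\wedge\xi')(\xi\cdot\xi+2\xi\cdot\xi').
$$
Indeed, in the plane $(Dq)u$ has symbol $(\xi\cdot\xi'^\perp)\xi^\perp+(\xi\cdot\xi')\xi$, and the curl is the scalar product with $(\xi+\xi')^\perp$.

For odd $n$ let $e_n:=e^{-m(s-s_0)-inm\theta}$. Let $A\in\mathcal S(\beta)$ and $b\in\mathcal S(\beta')$. Then $m^{-4}\mathcal H(Ae_n,be^{\mp2im\theta})\in\mathcal S(\beta\beta')e_{n\pm2}$, and
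$$
m^{-4}\mathcal P(Ae_n)\in\bigl((n^2-1)^2A+\mathcal S(\varepsilon\beta)\bigr)e_n, \tag{4.2}
$$
$$
m^{-4}\mathcal P(Ae_1)\in\bigl(16\hbar^2\partial_{\bar Z}^2A+\mathcal S(\varepsilon\hbar^2\beta)\bigr)e_1, \tag{4.3}
$$
$$
m^{-4}\mathcal H(\bar Ae_{-1},be^{-2im\theta})\in\bigl(g\bar Ab+\mathcal S(\varepsilon\beta\beta')\bigr)e_1,\qquad g=\pm8i/\rho . \tag{4.4}
$$
For (4.3) we use $\Delta_0(Ae_1)=4e_1(\delta\partial_Z-m)\delta\partial_{\bar Z}A$. The three error terms have sizes $m\delta^3\beta$, $m^2\delta\beta$, and $m^2\beta$. For (4.4) we take $\xi=m(-1,i)$ and $\xi'=m(0,-2i)$.

*Step 2: the envelope.* Choose a smooth odd nondecreasing function $\vartheta$ with $\vartheta(X)=X$ for $|X|\le\frac12$ and $\vartheta=1$ for $X\ge1$. We start with $\phi=0$ and
$$
\psi=(1-\vartheta(X))e^{ms_0}\psi_m+(1+\vartheta(X))e^{(m+\delta)s_0}\psi_{m+\delta}. \tag{4.5}
$$
Then $\psi=2\operatorname{Re}(A_1e_1)$, with
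$$
A_1\in\tfrac i2\rho^{1/2}A_*+\mathcal S(1/m),\qquad A_*:=1-\vartheta+(1+\vartheta)e^{-Z}.
$$

For $X>0$ we have $(1+\vartheta)e^{-X}>1-\vartheta$. Indeed, the ratio $(1+\vartheta)/(1-\vartheta)$ is at least $e^{2X}$ on $[0,\frac12]$, at least $3$ on $[\frac12,1]$, and infinite afterwards. The reverse inequality holds for $X<0$. So the zeros of $A_*$ are the points $Z_l=(2l+1)\pi i$. Near them,
$$
A_*=-\overline{(Z-Z_l)}+O(|Z-Z_l|^2).
$$
Also, $\partial_{\bar Z}^2A_*=0$ for $|X|\le\frac12$ and for $|X|\ge1$. Let $\mathbb D_r$ denote the union of the discs $|Z-Z_l|<r$.

*Step 3: improving the approximation.* We keep $\psi$ and $\phi$ of the form
$$
\psi=2\operatorname{Re}\sum_{n>0\text{ odd}}A_ne_n,\qquad\phi=2\operatorname{Re}(be^{-2im\theta}),
$$
with a finite sum and
$$
A_1\in\tfrac i2\rho^{1/2}A_*+\mathcal S(\varepsilon),\qquad b,A_3,A_5,\ldots\in\mathcal S(\hbar^2),\qquad b=0\text{ in }\mathbb D_{1/8}. \tag{4.6}
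$$
Write $\mathcal P\psi-\mathcal H(\psi,\phi)=2m^4\operatorname{Re}\sum r_ne_n$. Suppose that all $r_n$ belong to $\mathcal S(\hbar^2\beta)$ and are supported in $|X|\le1$. Initially this holds with $\beta=1$. We gain a factor $\varepsilon$ by three operations.

(a) We arrange that $r_1\in r'+\mathcal S(\varepsilon\hbar^2\beta)$, where $r'\in\mathcal S(\hbar^2\beta)$ is supported in $\{|X|\le1\}\setminus\mathbb D_{1/8}$. In the first round this already holds, by (4.3) and Step 2.

In later rounds $\beta\le\varepsilon$. We then add to $A_1$ a function $A'\in\mathcal S(\beta)$, supported in $\mathbb D_{1/2}$, with $16\hbar^2\partial_{\bar Z}^2A'=-r_1$ in $\mathbb D_{1/4}$. In each disc, $A'$ is obtained by cutoffs and convolution with the fundamental solution $\bar Z/(\pi Z)$. Its interaction with $b$ belongs to $\mathcal S(\hbar^2\beta)$ and vanishes in $\mathbb D_{1/8}$.

(b) We add $r'/(g\bar A_1)$ to $b$. This function is in $\mathcal S(\hbar^2\beta)$, since $|A_1|\ge c$ outside $\mathbb D_{1/8}$. Its interaction with $A_n$, $n\ge3$, is in $\mathcal S(\hbar^4\beta)$. By (4.4), now $r_1\in\mathcal S(\varepsilon\hbar^2\beta)$. The other $r_n$ remain in $\mathcal S(\hbar^2\beta)$.

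(c) For $n\ge3$ we add $-r_n/(n^2-1)^2$ to $A_n$. The interaction with $b$ is in $\mathcal S(\hbar^4\beta)$. By (4.2), all $r_n$ are now in $\mathcal S(\varepsilon\hbar^2\beta)$.

These operations preserve (4.6) and change nothing for $|X|\ge1$. After a fixed number of rounds, all $r_n\in\mathcal S(m^{-34})$. The drift $u=\mathbf Q[\phi]$ satisfies
$$
|\partial^\alpha u|\le C_\alpha\hbar^2m^{1+|\alpha|}. \tag{4.7}
$$

*Step 4: the pressure.* Call a function $f$ *negligible* if $|\partial^\alpha f|\le C_\alpha m^{-30+|\alpha|}e^{-m(s-s_0)}$ for all $\alpha$. Define $p$ by formula (4.5), with $p_m,p_{m+\delta}$ in place of $\psi_m,\psi_{m+\delta}$. Regard $\mathcal R(q,u,p)$ as a form $F_s\,ds+F_\theta\,d\theta$. It is supported in $|X|\le1$.

By Step 3, $\partial_sF_\theta-\partial_\theta F_s$ is negligible. The $\theta$-means $\bar F_s,\bar F_\theta$ are negligible even after multiplication by any power of $m$. For the pressure term this was noted in Section 4.1. The other terms contain only odd harmonics $e_n$, and each integration by parts in $\theta$ gains a factor $\hbar$.

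Let $p'$ be the function with zero $\theta$-mean and $\partial_\theta p'=\bar F_\theta-F_\theta$. Then $F_\theta+\partial_\theta p'=\bar F_\theta$. The function $F_s+\partial_sp'$ has negligible mean and negligible $\theta$-derivative. After replacing $p$ by $p+p'$, the residual $\mathcal R$ is therefore negligible, and it is still supported in $|X|\le1$.

*Step 5: the zeros of the envelope.* As for (4.1), we have
$$
|Dq|\ge m^2e^{-m(s-s_0)}(c|A_1|-C\hbar),\qquad|\partial^\alpha Dq|\le C_\alpha m^{2+|\alpha|}e^{-m(s-s_0)}(|A_1|+\hbar). \tag{4.8}
$$
The zeros of $A_*$ are nondegenerate. By (4.6), $A_1$ has exactly one zero near each $Z_l$ and no others. These zeros are circles $\mathcal C_l\subset\mathbb R^3$, and
$$
|A_1|\ge c\min\Bigl\{1,\ \delta\operatorname{dist}\bigl(x,\textstyle\bigcup_l\mathcal C_l\bigr)\Bigr\}.
$$
Fix $C_2$ so large that $c|A_1|\ge2C\hbar$ in (4.8) at distance at least $(C_2-1)/m$ from these circles.

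Let $\chi_l$ equal $1$ within $C_2/m$ of $\mathcal C_l$ and vanish beyond $2C_2/m$. For large $m$, the supports of the $\chi_l$ are disjoint and $u=0$ on them. On each of them, $e^{-ms}$ varies by a bounded factor. Let $W_l:=(\mu-\Delta)^{-1}(-\Delta)^{-1}(\chi_l\mathcal R)$ in $\mathbb R^3$, and replace $(q,p)$ by
$$
q-\sum_l\operatorname{curl}(\chi_l\operatorname{curl}W_l),\qquad p+\sum_l\chi_l(\mu-\Delta)\operatorname{div}W_l .
$$
The new residual vanishes within $C_2/m$ of the circles, and it is $m^4$ times a negligible field. The change in $Dq$ is too small to affect (4.8).

Let $\mathcal K$ be $\{|X|\le1\}$ with the open tubes of radius $C_2/m$ removed. By (4.7) and (4.8), condition (3.1) holds on $\mathcal K_{1/m}$ with $k=m$. Theorem 3.1 gives the exact triple. Its drift is bounded by $C\hbar^2m+1\le C_1\delta^2/m$. ∎

### 4.4. Proof of Theorem 4.1

*Step 1: the cascade.* Fix a large $m_0$, independent of $R$. Put $R':=R/(2C_1)$, which we may assume is at least $4$, and
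$$
\delta_j:=\bigl\lfloor\min\{m_j^{3/4},(R'm_j)^{1/2}\}\bigr\rfloor,\qquad m_{j+1}:=m_j+\delta_j .
$$
Let $K:=e^{c_1R'}$. Since $1/\delta_j=(m_{j+1}-m_j)/\delta_j^2$,
$$
\sum_{m_j\le2K}\frac4{\delta_j}\le C\int_{m_0}^{4K}\Bigl(\frac1{m^{3/2}}+\frac1{R'm}\Bigr)dm\le1,
$$
provided that $m_0$ is large, $c_1$ is small, and $R$ is large.

We can therefore place the shells of Lemma 4.3, of thickness $4/\delta_j$, one after another in $\{-6\le s\le-5\}$, around the core of Lemma 4.2. Take suitable multiples and stop at index $j$. For each $m_j\le2K$ we obtain an exact triple on the solid torus which equals $\mathbf T_{m_j}$ for $s\ge-5$. The core does not depend on $R$, so $|u|+|\partial_tu|\le R$ for large $R$.

*Step 2: an unobserved exterior field.* Cut off $\psi_m$ and $p_m$ between $s=-2$ and $s=-1$, and extend them by zero to the rest of $\Omega$. This creates a residual supported in $\{-2\le s\le-1\}$. Subtract the solution $(Y_m,y_m)$ of the stationary Stokes problem for $\mu-\Delta$ in $\Omega$, with this right-hand side and zero boundary values. Its $C^l$ norm is at most $C_lm^{l+C}e^{2m}$.

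We obtain an exact triple $(\tilde Q_m,0,\tilde p_m)$ outside the torus $\{s\le-7\}$. It satisfies $\tilde Q_m|_\Gamma=0$, and $\tilde Q_m=Q_m-Y_m$ for $s\le-2$.

Let $M\le K^{1/5}$. For large $K$, the interval $[K,2K]$ contains at least $\frac12K^{1/4}\ge M+1$ of the numbers $m_j$. They are at least $K^{1/2}$ apart. Choose $M+1$ of them. Since the $\Phi_i$ vanish in $\mathbb B$, the observations $\mathcal O(\tilde Q_{m_j},\tilde p_{m_j})\in\mathbb R^M$ are well defined. They are linearly dependent, so there are real $c_j$, not all zero, such that
$$
(q^e,p^e):=\sum_jc_j(\tilde Q_{m_j},\tilde p_{m_j})\qquad\text{satisfies}\qquad\mathcal O(q^e,p^e)=0 .
$$

*Step 3: one mode dominates.* The function $\max_j(\log|c_j|-m_js)$ is convex, with at most $M+1$ affine pieces. So one index $j_*$ attains the maximum on a subinterval of $[-4,-3]$ of length $1/(M+1)$. Let $s_*$ be its midpoint. For $|s-s_*|\le\frac1{4(M+1)}$ and $j\ne j_*$, the separation of the $m_j$ gives
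$$
|c_j|e^{-m_js}\le e^{-K^{1/2}/(4(M+1))}|c_{j_*}|e^{-m_{j_*}s}\le e^{-K^{1/4}}|c_{j_*}|e^{-m_{j_*}s}.
$$
In the same range, $e^{2m_j}\le e^{-K}e^{-m_js}$ for all $j$.

Each $Y_m$ has a vector potential in $\mathbb B$ with the same bounds as $Y_m$. Hence in this shell
$$
q^e=c_{j_*}Q_{m_{j_*}}+\operatorname{curl}A,\qquad p^e=c_{j_*}p_{m_{j_*}}+\pi,
$$
where
$$
|\partial^\alpha A|+|\partial^\alpha\pi|\le C_\alpha K^{|\alpha|+C}e^{-K^{1/4}}|c_{j_*}|e^{-m_{j_*}s}.
$$

*Step 4: gluing.* Multiply $A$ and $\pi$ by a cutoff that rises from $0$ to $1$ across $\{|s-s_*|\le1/K\}$. This joins $c_{j_*}\mathbf T_{m_{j_*}}$ to $(q^e,0,p^e)$. By (4.1), the joined triple satisfies (3.1) with $k=K$, and the constants do not depend on the actuators. Theorem 3.1 makes it exact.

For $s\le-4$ we continue it with the multiple, by $c_{j_*}$, of the triple from Step 1. Outside $\mathbb B$ the result is $(q^e,0,p^e)$, so its observation vanishes. For $-5<s<-4$ we have $q=c_{j_*}Q_{m_{j_*}}\not\equiv0$. This proves the theorem, with $c=c_1/(10C_1)$. ∎

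## 5. The Oseen–Stokes system: exponentially many actuators are sufficient

**Theorem 5.1.** *For every control region and $\lambda>0$ there is $C$ such that $\mathfrak M(R,\lambda)\le e^{CR}$ for all $R\ge1$. The actuators can be taken smooth. On each interval $(j,j+1)$, the control can be taken as a linear function of $v(j)$.*

### 5.1. Auxiliary results

For $\hat u\in\mathcal U_R$ we consider, on $(0,1)$, the system
$$
-\partial_tq-\Delta q+\nabla p=F:=(Dq)\hat u,\qquad\operatorname{div}q=0,\qquad q|_\Gamma=0 . \tag{5.1}
$$
Since $|F|\le2R|\nabla q|$, we have $|q(t)|_H\le e^{R^2}|q(t')|_H$ for $t\le t'$. Let $I:=(0,\frac78)$. If $|q(1)|_H\le1$, regularity for the Stokes system gives
$$
|q|_{L^2(I,H^2)}+|\partial_tq|_{L^2(I\times\Omega)}+|\nabla p|_{L^2(I\times\Omega)}\le e^{CR^2}. \tag{5.2}
$$
We call a solution of (5.1) on $I$ *hidden* if it satisfies (5.2) and $\mathcal O(q,p)=0$ on $I$.

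**Lemma 5.2.** *For every nonempty open $\omega_0\subset\Omega$, solutions of (5.1) satisfy*
$$
|q(0)|_H\le\exp(e^{CR})\,|q|_{L^2((\frac14,\frac12)\times\omega_0)} .
$$

*Proof.* Divide $(\frac14,\frac12)$ into $\lceil R^2\rceil$ intervals of equal length $T$. On one of them, say $I'$, we have $|\partial_t\hat u|_{L^2(I',L^\sigma)}\le1$. Also $TR^2\le1$.

We apply the Carleman estimate [FGIP, Theorem 1] on $I'$. It uses only the two norms of $\hat u$ in (1.4); see also [Rod15]. Its two large parameters $\mathsf s,\mathsf l$ must satisfy
$$
\mathsf s\ge C(T^4+T^8),\qquad\mathsf l\ge C\bigl(1+|\hat u|_{L^\infty}+|\partial_t\hat u|^2_{L^2(I',L^\sigma)}+e^{CT|\hat u|_{L^\infty}^2}\bigr),
$$
with $C=C(\Omega,\omega_0,\sigma)$. For such parameters it bounds the $L^2$ norm of $q$ over the middle half of $I'$ by $\exp(\mathsf sT^{-8}e^{C\mathsf l})|q|_{L^2(I'\times\omega_0)}$. We take $\mathsf s=CT^4$ and $\mathsf l=CR$, and use the energy estimate. ∎

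We need three further known estimates. Let $\phi=\exp(-\beta_0(|x|^2+t^2))$, and let $\|f\|_{\tau,O}:=|e^{\tau\phi}f|_{L^2(O)}$; we omit $O$ when it is the whole space. Let $f$ be supported in a fixed compact subset of $\{x\ne0\}$. For a large fixed $\beta_0$ and all $\tau\ge\tau_0$,
$$
\tau^{3/2}\|f\|_\tau+\tau^{1/2}\|\nabla f\|_\tau\le C\|(\partial_t+\Delta)f\|_\tau, \tag{5.3}
$$
$$
\tau\|f\|_\tau+\|\nabla f\|_\tau\le C\bigl(\tau^{1/2}\|G\|_\tau+\|f_0\|_\tau\bigr)\qquad\text{if }\Delta f=\operatorname{div}G+f_0 . \tag{5.4}
$$
See [FL, IP, Ya].

The third is local regularity for strong solutions of the Stokes system, in the interior or at a smooth no-slip boundary [Se, SSS]. It bounds $|\nabla^2q|_{L^2}+|\nabla p|_{L^2}$ on a unit parabolic cylinder by the $L^2$ norms of $F,q,\nabla q,p$ on the doubled cylinder.

**Lemma 5.3.** *For each control region there is a nonempty open $\omega_0\subset\Omega$ with the following property. For each large $n$ there are at most $Cn^3$ smooth actuators, supported in the control region, such that for all $R\ge1$ and $\hat u\in\mathcal U_R$ every hidden solution satisfies*
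$$
|q|_{L^2((\frac14,\frac12)\times\omega_0)}\le\exp\bigl(CR^2-e^{-CR}n^{1/12}\bigr). \tag{5.5}
$$

By (5.2), we may assume in the proof that $e^{-CR}n^{1/12}$ is large.

*Proof for internal actuators.* This is a hole-filling argument of the kind used in [MP]. Take a cube of side $4a$ compactly contained in $\omega$, and divide it into cells of side $d=a/n$. In each cell place a scaled copy $\chi_j$ of a nonnegative bump. As actuators take $\chi_j\mathbf e_i$ and $\operatorname{curl}(\chi_j\mathbf e_i)$, $i=1,2,3$.

For a hidden solution, both $q$ and $o:=\operatorname{curl}q$ are orthogonal to the bumps. So both satisfy $|f|_{L^2}\le Cd|\nabla f|_{L^2}$ on each cell.

For $0\le j\le n$, let $O_j$ be the product of $(0,\frac12+jd^2)$ with the concentric cube of side $2a+2jd$. Put $\mathsf E_j:=\int_{O_j}|\nabla q|^2$. Let $\chi$ be a cutoff between $O_j$ and $O_{j+1}$, with $|\nabla\chi|^2+|\partial_t\chi|\le Cd^{-2}$. Testing $-\partial_to-\Delta o=\operatorname{curl}F$ with $\chi^2o$ gives
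$$
\int_{O_j}|o|^2\le Cd^2\int\chi^2|\nabla o|^2\le C(\mathsf E_{j+1}-\mathsf E_j)+CR^2d^2\,\mathsf E_{j+1}.
$$
Using the cell inequality for $q$ on $O_{j+1}\setminus O_j$, we obtain
$$
\mathsf E_j\le\int|\operatorname{curl}(\chi q)|^2+|\operatorname{div}(\chi q)|^2\le C(\mathsf E_{j+1}-\mathsf E_j)+CR^2d^2\,\mathsf E_{j+1}.
$$
Since $CR^2d^2\le\frac12$, this gives $\mathsf E_j\le\frac{C+1/2}{C+1}\mathsf E_{j+1}$. Hence $\mathsf E_0\le e^{CR^2-cn}$. One more use of the cell inequality gives (5.5), with $\omega_0$ the smallest cube. ∎

*Proof for boundary actuators.*

*Step 1: the actuators.* Divide a coordinate square $\Gamma_0\Subset\Gamma_{\rm c}$ into $n^2$ cells, with bumps $\chi_j$ as above. As actuators take a basis of the fields with zero flux in $\operatorname{span}\{\chi_j\mathbf e_i\}$.

For a hidden solution, add to $p$ a function of time so that $g:=p\mathbf n-\partial_{\mathbf n}q$ is orthogonal to every $\chi_j\mathbf e_i$. Test $g$ with $\sum\chi_j\mathbf n(x_j)$, where the $x_j$ are the cell centers. This shows that $|p|_{L^2(I\times\Omega)}\le e^{CR^2}$.

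Extend $q$ and $p$ by zero. Then, in the whole space,
$$
-\partial_tq-\Delta q+\nabla p=F-g\,\delta_\Gamma,\qquad\operatorname{div}q=0 .
$$
In $\Omega$ put $U:=|q|+|\nabla q|+|p|$ and $U_2:=U+|\nabla^2q|+|\nabla p|$. Both are taken to be zero outside $\Omega$.

*Step 2: a three-cylinder inequality.* Let $r=r_0/R$, with $r_0$ a small constant. Rescale parabolically by $1/r$ around a point $(t_0,y)$, and compute $U$ in the new variables. The drift is now at most $r_0$, and the cells have size $d\asymp1/(nr)$. Let
$$
\mathsf B_l:=\{|x|^2+t^2<l^2\},\qquad \mathsf C:=\{|x|<1,\ |t|<5\}.
$$
Assume that $\mathsf B_6$ lies over $I$ and meets $\Gamma$ only in $\Gamma_0$. We claim that
$$
|U|_{L^2(\mathsf B_2)}\le e^{C\tau}|U|_{L^2(\mathsf C)}+e^{-c\tau}|U|_{L^2(\mathsf B_6)}\qquad\text{for }\tau_0\le\tau\le d^{-1/12}. \tag{5.6}
$$

Put $\mathsf X:=\|U\|_{\tau,\mathsf B_6}$ and $\mathsf Y:=\|U\|_{\tau,\mathsf C}+\|U\|_{\tau,\mathsf B_6\setminus\mathsf B_{5/2}}$. The weight varies by a bounded factor over distances $1/\tau$. Local regularity on cylinders of radius $1/\tau$ gives
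$$
\|U_2\|_{\tau,\mathsf B_5}\le C\tau^2\mathsf X .
$$
The trace and Poincaré inequalities on the cells then give
$$
|e^{\tau\phi}g|_{L^2(\Gamma\cap\mathsf B_{9/2})}\le Cd^{1/2}\tau^2\mathsf X .
$$

Mollify in $x$ at scale $\epsilon=d^{1/2}$, and put $G:=(F-g\delta_\Gamma)_\epsilon$. Then
$$
\|G\|_{\tau,\mathsf B_4}\le C\bigl(r_0+(d/\epsilon)^{1/2}\tau^2\bigr)\mathsf X .
$$
The functions $q,\nabla q,p$ are zero extensions of $H^1(\Omega)$ functions. They therefore differ from their mollifications by at most $C(\tau\epsilon)^{1/2}\tau^2\mathsf X$ in $\|\cdot\|_{\tau,\mathsf B_4}$.

Let $\chi$ equal $1$ on $\mathsf B_3\cap\{|x|\ge\frac34\}$ and be supported in $\mathsf B_4\cap\{|x|>\frac12\}$. Since $\Delta p_\epsilon=\operatorname{div}G$, estimate (5.4) gives
$$
\tau\|\chi p_\epsilon\|_\tau+\|\nabla(\chi p_\epsilon)\|_\tau\le C\tau^{1/2}\bigl(\|G\|_{\tau,\mathsf B_4}+\mathsf Y\bigr).
$$
By (5.3), the same expression bounds $\tau^{3/2}\|\chi q_\epsilon\|_\tau+\tau^{1/2}\|\nabla(\chi q_\epsilon)\|_\tau$. Altogether,
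$$
\mathsf X\le C\mathsf Y+C\bigl(r_0+\tau^{5/2}d^{1/4}\bigr)\mathsf X .
$$
Here $\tau^{5/2}d^{1/4}\le\tau_0^{-1/2}$. For small $r_0$ and large $\tau_0$ we get $\mathsf X\le C\mathsf Y$. Comparing the weight on $\mathsf B_2$ with the weight outside $\mathsf B_{5/2}$ gives (5.6).

*Step 3: propagation.* Fix a ball $\omega_0\Subset\Omega$. Start at the exterior point at distance $2r$ from the center of $\Gamma_0$. For this center, $U=0$ on $\mathsf C$. Any point of $\omega_0$ is reached from it by at most $C/r$ steps of length $r/2$, through centers at which (5.6) applies.

Divide $U$ by its global bound $e^{CR^2}$. Suppose that $|U|_{L^2(\mathsf C)}\le e^{-\beta}$ at one center, for all $t_0$ in an interval, with $\beta\le d^{-1/12}$ large. At the next center, $\mathsf C$ is covered by five time translates of the previous $\mathsf B_2$. Taking $\tau=\beta/(C+c)$ in (5.6) gives the bound $e^{-c'\beta}$ there. The time interval loses $4r^2$ at each end.

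The total loss of time is $O(r)$, which is small. The final exponent is at least $e^{-C/r}d^{-1/12}$. Covering $(\frac14,\frac12)\times\omega_0$ by $O(r^{-5})$ cylinders yields (5.5). ∎

### 5.2. Proof of Theorem 5.1

Take $n=\lceil e^{C'R}\rceil$ with $C'$ large. By Lemmas 5.2 and 5.3, every hidden solution has $|q(0)|^2_H<e^{-\lambda}$. We claim that there is $C_R$ such that, for all $\hat u\in\mathcal U_R$ and all solutions of (5.1),
$$
|q(0)|_H^2\le C_R^2\,|\mathcal O(q,p)|^2_{H^{-1}(I)}+e^{-\lambda}|q(1)|_H^2 . \tag{5.7}
$$

Otherwise there are $\hat u_l\in\mathcal U_R$ and solutions $q_l$ with $|q_l(1)|_H=1$ and $|q_l(0)|_H^2\ge e^{-\lambda}$, whose observations tend to zero. By (5.2), along a subsequence $q_l$ converges in $L^2(I,V)\cap C(\bar I,H)$, and $\hat u_l$ converges weakly-$*$ to an element of $\mathcal U_R$. The limit is a hidden solution with $|q(0)|^2_H\ge e^{-\lambda}$, a contradiction.

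Let $v_0\in H$. By (5.7) and the Riesz theorem, there are $\kappa\in H^1_0(I,\mathbb R^M)$ and $v_1\in H$, both linear in $v_0$, such that
$$
(v_0,q(0))+\int_I\kappa\cdot\mathcal O(q,p)\,dt=(v_1,q(1))\qquad\text{for all solutions of (5.1)},
$$
with $|\kappa|_{H^1_0}\le C_R|v_0|_H$ and $|v_1|_H^2\le e^{-\lambda}|v_0|_H^2$. By (2.1) with $\mu=0$, this control gives $v(1)=v_1$.

The class $\mathcal U_R$ is invariant under forward time shifts. So we can repeat the construction on every interval $(j,j+1)$. Continuous dependence bounds the solution at intermediate times. The number of actuators is at most $Cn^3\le e^{CR}$. ∎

## 6. The Navier–Stokes system

### 6.1. Proof of the Main Theorem

The upper bound is Theorem 5.1.

For the other assertions, apply Theorem 4.1 with $R/(1+|\Omega|^{1/\sigma})$ in place of $R$, so that $\hat u\in\mathcal U_R$. Take $v_0:=q(0)\in V$. By (2.1), for every control,
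$$
(v(t),q(t))=e^{\mu t}|q(0)|_H^2 .
$$
Since $q$ is bounded, this proves (a). Every control region is disjoint from some ball $\mathbb B\Subset\Omega$, so $\mathfrak M(R,\lambda)\ge e^{cR}$.

The field $\hat u$ solves the uncontrolled system (1.1) with $\gamma=0$ and the smooth force $h=\Delta\hat u-\partial_t\hat u-\langle\hat u\cdot\nabla\rangle\hat u$, which is unique up to a gradient. Let $u=\hat u+v$ be a weak solution of (1.1)–(1.2) with $v(0)=\epsilon q(0)$. Testing with $q$ gives
$$
\tfrac d{dt}(v,q)=\mu(v,q)+\int_\Omega(v\otimes v):\nabla q .
$$
If $\sup_t|v(t)|_{L^2}$ is infinite, there is nothing to prove. Otherwise multiply by $e^{-\mu t}$ and integrate over $(0,\infty)$. We obtain
$$
\epsilon|q(0)|_H^2\le\mu^{-1}|\nabla q|_{L^\infty}\sup_t|v(t)|_{L^2}^2,
$$
which is (b). ∎

### 6.2. Miscellaneous remarks

*Unrestricted supports.* Let $\Pi_N$ be the projection onto the first $N$ Stokes eigenfunctions, and let $\alpha_j$ be the Stokes eigenvalues. With $\zeta=0$ and $\eta=-\alpha_{N+1}\Pi_Nv$, the energy estimate for (1.3) gives
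$$
\tfrac d{dt}|v|_H^2\le(R^2-\alpha_{N+1})|v|_H^2 .
$$
Since $\alpha_N\ge cN^{2/3}$ [Il], this standard argument shows that $C(R^2+\lambda)^{3/2}$ actuators suffice for all of $\mathcal U_R$. By the Main Theorem, excluding the actuators from one arbitrarily small ball changes this cubic law into an exponential one.

*Open questions.* The oscillations in time are essential in Section 3. We have not shown that stationary flows alone force exponentially many actuators. The growth of the number of actuators in terms of the norm $\mathcal W^{\rm st}$ also remains undecided here.
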